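# An exact Gaussian comparison for monotone variational inequalities, with sharp guarantees for polychromatic tomography

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study monotone variational inequalities in which an $n\times d$ standard Gaussian matrix couples one primal vector to one dual vector. Gordon's comparison replaces such a matrix by two Gaussian vectors $g,\tilde g$. However, it compares only optimal values, and a variational inequality need not have one. We show that the solutions themselves can be compared. For every maximal monotone operator, the least-norm solution, when it exists, *exactly* solves Gordon's auxiliary problem at a pair of random vectors whose density relative to the standard Gaussian law is at most $\sqrt{2\pi}(\|g\|+\|\tilde g\|)$. Hence every event transfers from the auxiliary problem, at the cost of a factor $O(\sqrt{n+d})$ and an exponentially small term. This order cannot be improved in general. The factor becomes a constant under strong monotonicity in the dual variable and a balance condition. For smooth, strongly monotone operators we compute the density exactly.

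We apply the result to single-material polychromatic CT with Gaussian measurements, Poisson noise, $d=O(n)$, and a bounded convex constraint set containing the signal. The estimate computed by the EXACT algorithm is within Wasserstein distance $O(\sqrt{\log n/n})$ of a projected Gaussian vector whose parameters solve scalar equations.

## 1 Introduction and methodology

In polychromatic computed tomography (CT) of a single material, the photon count on ray $i$ satisfies
$$\mathbb E[y_i\mid a_i]=\bar I\,h(\langle a_i,x_\star\rangle),\qquad h(v)=\sum_{j=1}^W p_j e^{-\mu_j v_+},\qquad i=1,\dots,n. \tag{1}$$
Here $x_\star\in\mathbb R^d$ is the image and $v_+=\max(v,0)$. The intensity $\bar I$, the attenuation coefficients $\mu_j$ and the spectral weights $p_j$ are known and positive, with $\sum_jp_j=1$.

Lou, Verchand, Fridovich-Keil and Pananjady [15] estimate $x_\star$ by solving the monotone variational inequality (VI)
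$$0\in F(x)+\mathcal R(x),\qquad F(x)=\frac1n\sum_{i=1}^n\big[y_i-\bar Ih(\langle a_i,x\rangle)\big]a_i, \tag{2}$$
where $\mathcal R$ is the normal cone of a convex set $X$. Their algorithm, EXACT, is the extragradient method [13] applied to (2). We allow any maximal monotone $\mathcal R$. This includes convex penalties and firmly nonexpansive denoisers, which need not come from an objective function.

For Gaussian $a_i$, the error is bounded in [15] up to constant factors. That paper asks for a characterization with exact constants, and points out that such a theory is missing for monotone VIs. We develop one for the solution of the VI. The main result is not specific to CT, and to our knowledge it is new even for convex optimization.

### 1.1 Comparison with the convex Gaussian min–max theorem

The standard route to exact constants is the convex Gaussian min–max theorem (CGMT) [12, 19, 23]. For a convex–concave function $\Psi$, it compares the values of
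$$\min_x\max_u\ \langle u,Ax\rangle+\Psi(x,u)\qquad\text{and}\qquad \min_x\max_u\ \|x\|\langle\tilde g,u\rangle-\|u\|\langle g,x\rangle+\Psi(x,u), \tag{3}$$
where $A,g,\tilde g$ have independent standard normal entries. To conclude that the minimizer avoids a set, one shows that restricting to that set raises the value by more than its fluctuations.

This argument has three limitations:

- It needs an objective function.
- It detects only properties protected by a gap in the objective. The behavior of the worst pixel, for example, is not such a property.
- Fluctuations of relative size $n^{-1/2}$ in the value locate the minimizer only to relative accuracy $n^{-1/4}$, even under quadratic growth.

Our comparison does not use values and has none of these limitations.

### 1.2 Formal model and approach

Let $A\in\mathbb R^{n\times d}$ have independent standard normal entries. Let $T$ be a maximal monotone operator on $\mathbb R^d\times\mathbb R^n\times\mathbb R^{d'}$, with $d'\ge0$. The *primary problem* is to find $w=(x,u,x')$ such that
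$$0\in T(w)+(A^\top u,\,-Ax,\,0). \tag{P}$$
The block $x'$ holds variables that do not interact with $A$. When (P) is solvable, $\hat w=(\hat x,\hat u,\hat x')$ denotes its solution of least norm.

Given $(g,\tilde g)\in\mathbb R^d\times\mathbb R^n$, we say that $w$ solves the *auxiliary problem* if there are unit vectors $\theta,\vartheta$ with $x=\|x\|\theta$ and $u=\|u\|\vartheta$ such that
$$\gamma:=\langle g,\theta\rangle>0,\qquad \eta:=\langle\tilde g,\vartheta\rangle>0,\qquad 0\in T(w)+\big(\|u\|(\eta\theta-g),\ \|x\|(\gamma\vartheta-\tilde g),\ 0\big). \tag{A}$$
If $T=(\partial_x\Psi,\partial_u(-\Psi))$, then the inclusions in (P) and (A) are the stationarity conditions of the two problems in (3).

Our approach is to compute the laws of both solutions by a change of variables, as in the Kac–Rice formula [3]. After regularization, monotonicity makes the solutions unique and the Jacobians positive. The Jacobian of (A) is a polynomial in two scalars with nonnegative coefficients. The expected Jacobian of (P) involves only the diagonal coefficients of the same polynomial. Matching these terms gives an identity, and adding the others gives an inequality.

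### 1.3 Additional notation

We write $N=n+d$, $\|\cdot\|$ for the Euclidean norm, $P_\theta^\perp=I-\theta\theta^\top$, and
$$\mathcal S(A)=\begin{pmatrix}0&A^\top\\-A&0\end{pmatrix}.$$
Inside probabilities and expectations, $(g,\tilde g)$ is standard Gaussian. The symbols $\mathsf{KL}$ and $\mathsf W_2$ denote relative entropy and quadratic Wasserstein distance between laws. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise.

We use the following standard facts [17, Chapter 12]. A maximal monotone operator has a closed graph and a monotone, nonexpansive resolvent. It stays maximal when a continuous, everywhere defined monotone map is added. Its zero set is closed and convex, and is nonempty if its domain is bounded. Any monotone operator has at most one value outside a Lebesgue null set.

### 1.4 Contributions and comparison to related work

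1. **A comparison theorem for solutions.** Theorem 1 holds for every maximal monotone operator, in every dimension and for every Borel event. Theorem 2 gives the exact law of the solution in the smooth, strongly monotone case.

   Nonasymptotic consequences of the CGMT include [16, 8]. The deviation bounds for Lipschitz functions of the Lasso in [8] decay like $e^{-cn\epsilon^4}$, which reflects the $n^{-1/4}$ resolution described above. Leave-one-out arguments [10, 20] reach individual coordinates for smooth, separable problems. State evolution [6, 7] allows nonseparable updates, but it describes iterates through continuous test functions and needs a separate convergence argument to reach a fixed point.

   The conclusions closest to ours are those of Bellec and Zhang [5] and Bellec [4]. They use Stein identities to prove approximate normality of one-dimensional marginals of debiased convex estimators. The vectors in (4) below have the same debiased form. We bound their full joint density.

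   Our proof draws on several earlier ideas. Kac–Rice formulas are used at exponential scale for empirical risk minimization in [2]. Exact formulas based on expected determinants are characteristic of Gaussian and conic integral geometry [22, 1]. Lemma 1 is an identity of Godsil–Gutman type [11], and Lemma 2 uses a factorization familiar from [14].

2. **A sharp description of the CT estimate.** With Gaussian measurements, and apart from degenerate cases, the solution of (2) is exactly a denoised version of a multiple of $x_\star$ plus nearly white noise (Corollary 2). With Poisson noise, $d=O(n)$ and a bounded constraint set containing $x_\star$, Theorem 3 determines the error up to an additive $O(\sqrt{\log n/n})$. It needs no ridge term and no restricted eigenvalue condition. Unlike [15], we do not track how the constants depend on $\|x_\star\|$.

## 2 Theoretical results

**Theorem 1.** *Let $T$ be maximal monotone. The matrix $A$ can be coupled with a random vector $(G,\tilde G)\in\mathbb R^d\times\mathbb R^n$ so that the following statements hold.*

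*(a) Almost surely, if (P) is solvable, then $\hat w$ solves (A) at $(G,\tilde G)$. The associated $\theta,\vartheta,\gamma,\eta$ satisfy*
$$G=\eta\theta-A^\top\vartheta,\qquad \tilde G=\gamma\vartheta+A\theta. \tag{4}$$

*(b) The law of $(G,\tilde G)$ has density at most $\sqrt{2\pi}\,(\|g\|+\|\tilde g\|)$ with respect to the standard Gaussian law.*

*(c) Suppose in addition that, for some $\nu>0$,*
$$\langle\omega_1-\omega_2,w_1-w_2\rangle\ge\nu\|u_1-u_2\|^2\quad\text{whenever }\omega_1\in T(w_1),\ \omega_2\in T(w_2). \tag{5}$$
*For $K,m>0$, let $\mathcal B_{K,m}$ be the event that (P) is solvable, $\hat u\ne0$, and*
$$\gamma\eta>m,\qquad \frac{(\gamma+\eta)^2}{\gamma\eta}\Big(1+\frac{\gamma\|\hat x\|}{\nu\|\hat u\|}\Big)<K^2. \tag{6}$$
*Then for every Borel set $E$,*
$$\Pr\{(G,\tilde G)\in E,\ \mathcal B_{K,m}\}\le CK\,\Pr\{(g,\tilde g)\in E\}+2e^{-m/7}.$$

The operator may also depend on a random vector $\Xi$ independent of $A$, provided its resolvent is measurable in $\Xi$. In that case (b) holds conditionally on $\Xi$. The event in (c) may then involve $\Xi$, with $(g,\tilde g)$ independent of $\Xi$. We prove the theorem in this form in Section 3.2.

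Condition (5) holds for regression with any convex loss whose derivative is Lipschitz, and any convex penalty. The balance condition (6) asks that $\gamma$ and $\eta$ be large and comparable, and that $\gamma\|\hat x\|/\|\hat u\|$ be at most of order $\nu$. Its probability can be estimated using parts (a) and (b), as we do for CT.

**Corollary 1.** *For every maximal monotone $T$ and every Borel set $E$,*
$$\Pr\{\text{(P) is solvable and }\hat w\in E\}\le 11\sqrt N\,\big(\Pr\{\text{(A) has a solution in }E\}+e^{-N}\big).$$
*Moreover,*
$$\mathsf{KL}\big((G,\tilde G)\,\|\,(g,\tilde g)\big)\le\tfrac12\log N+C,\qquad \mathsf W_2^2\big((G,\tilde G),(g,\tilde g)\big)\le\log N+C.$$

So a property that fails in the auxiliary problem with probability $o(N^{-1/2})$ holds in the primary problem with high probability. It can concern supports, signs or sup norms.

The entropy bound says that all $N$ coordinates together are within $\frac12\log N+C$ nats of white noise. In particular, split $\mathbb R^N$ into $J$ orthogonal subspaces. By superadditivity of relative entropy and Pinsker's inequality, the $J$ marginals are on average within total variation distance $C\sqrt{\log N/J}$ of Gaussian.

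**Example 1 (the order $\sqrt N$ is necessary).** Let $n=d$, $d'=0$ and $T\equiv(e_1,e_1)$. Then (P) consists of two square linear systems and is almost surely solvable.

A solution of (A) satisfies $\eta\theta=g-e_1/\|u\|$. Hence $\|g_{-1}\|\le\eta\le\|\tilde g\|$, where $g_{-1}$ omits the first coordinate. Likewise $\|\tilde g_{-1}\|\le\|g\|$. So (A) is solvable only if
$$\big|\|g_{-1}\|^2-\|\tilde g_{-1}\|^2\big|\le g_1^2+\tilde g_1^2.$$
This has probability $O(n^{-1/2})$, because the $\chi^2_{n-1}$ density is $O(n^{-1/2})$. ♣

### 2.1 Smooth operators: the exact law

Suppose that $d'=0$ and that $T$ is a continuously differentiable, strongly monotone map on $\mathbb R^N$. For $w=(x,u)$ in the open convex cone
$$\mathcal C(g,\tilde g)=\{(x,u):\langle g,x\rangle>0,\ \langle\tilde g,u\rangle>0\},$$
define $\theta,\vartheta,\gamma,\eta$ as in (A), and put
$$s=\frac{\eta\|u\|}{\|x\|},\qquad t=\frac{\gamma\|x\|}{\|u\|},\qquad A^\circ=\tilde g\theta^\top-\vartheta g^\top,\qquad M=\nabla T(w)+\mathcal S(A^\circ).$$
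Let $\Lambda(s',t')=\operatorname{diag}(s'P_\theta^\perp,\,t'P_\vartheta^\perp)$, and expand
$$Q(s',t')=\det\big(M+\Lambda(s',t')\big)=\sum_{j,k}e_{jk}\,(s')^j(t')^k,\qquad \pi_k=\frac{e_{kk}(st)^k}{Q(s,t)}. \tag{7}$$
Lemma 1 below shows that $e_{jk}\ge0$, so $\sum_k\pi_k\le1$.

**Theorem 2.** *Under these assumptions, (A) has at most one solution $w^{\mathsf a}$ in $\mathcal C(g,\tilde g)$. For every Borel set $E\subseteq\{x\ne0,\ u\ne0\}$,*
$$\Pr\{\hat w\in E\}=\sqrt{2\pi}\ \mathbb E\Big[(\gamma+\eta)\sum_k\pi_k\cdot\mathbb 1\{w^{\mathsf a}\text{ exists and lies in }E\}\Big],$$
*where $\gamma,\eta,\pi_k$ are evaluated at $w^{\mathsf a}$.*

The normalized terms of $Q(s,t)$ form the joint law of two random integers. These can be read as the degrees of freedom on the primal and the dual side. Apart from the weight $\gamma+\eta$, the primary problem is the auxiliary problem conditioned on the two integers being equal.

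### 2.2 Polychromatic CT with Gaussian measurements

Let $a_i$ be independent $\mathcal N(0,I_d)$ vectors, with $d\ge2$. Write $\rho=\|x_\star\|>0$ and $e=x_\star/\rho$. From now on, $\hat x$ is the least-norm solution of (2), and $g$ is standard Gaussian on $e^\perp$.

**Corollary 2.** *Let $\mathcal R$ be maximal monotone, and let the conditional law of $y$ given $A$ depend only on $Ax_\star$. There is a random vector $(G,\tilde G)\in e^\perp\times\mathbb R^n$ that satisfies the density bound of Theorem 1(b) and has the following property. Whenever (2) is solvable, $P_e^\perp\hat x\ne0$ and $y\ne\bar Ih(A\hat x)$,*
$$\hat x=(I+\mathcal R/\hat s)^{-1}(\hat m\,x_\star+\hat\tau\,G)$$
*for random scalars $\hat m\in\mathbb R$ and $\hat s,\hat\tau>0$.*

For EXACT this reads $\hat x=\mathcal P_X(\hat mx_\star+\hat\tau G)$, where $\mathcal P_X$ is the projection onto $X$. If $X$ is a box containing $x_\star$, then every pixel obeys
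$$|\hat x_j-x_{\star,j}|\le|\hat m-1|\,|x_{\star,j}|+\hat\tau|G_j|.$$
The density bound gives $\|G\|_\infty\le C\sqrt{\log N}$ with high probability.

We next replace the random scalars by deterministic ones.

**Assumption 1.** Given $A$, the $y_i$ are independent Poisson variables with means (1). We have $n\ge2$ and $d\le\delta n$. The operator $\mathcal R$ is maximal monotone, its domain lies in the ball of radius $R$ about the origin, and $0\in\mathcal R(x_\star)$.

This covers EXACT with any compact convex set $X\ni x_\star$. It also covers any firmly nonexpansive denoiser that has bounded range and fixes $x_\star$.

Let $Z,\tilde Z$ be independent standard normal variables, and given these let $Y\sim\mathsf{Poi}(\bar Ih(\rho Z))$. For $\alpha\in\mathbb R$ and $\beta,t\ge0$, let $(V,U)$ be the unique solution of
$$V+tU=\alpha Z+\beta\tilde Z,\qquad U=Y-\bar Ih(V). \tag{8}$$
If $(\alpha,\beta)\ne0$, then $V\ne0$ almost surely, and we define
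$$\sigma=\sqrt{\mathbb EU^2},\qquad \zeta=\mathbb E[ZU],\qquad s=\mathbb E\frac{\bar I|h'(V)|}{1+t\bar I|h'(V)|},$$
$$\bar x(g)=(I+\mathcal R/s)^{-1}\Big(\Big(\alpha-\frac\zeta s\Big)e+\frac{\sigma}{s\sqrt n}\,g\Big).$$
The fixed point equations for $(\alpha,\beta,t)$, with $(\alpha,\beta)\neq0$, are
$$\alpha=\mathbb E\langle e,\bar x(g)\rangle,\qquad \beta^2=\mathbb E\|P_e^\perp\bar x(g)\|^2,\qquad t\sigma=\frac{\mathbb E\langle g,\bar x(g)\rangle}{\sqrt n}. \tag{9}$$

**Theorem 3.** *Under Assumption 1, the system (9) has a solution. For any solution, the following statements hold, with constants that depend only on $(\delta,R,\rho,\bar I,h)$.*

*(a) With probability at least $1-Cn^{-10}$, the VI (2) has exactly one solution, and*
$$\|\hat x-\bar x(G)\|+\Big|\,\|\hat x-x_\star\|-\sqrt{(\alpha-\rho)^2+\beta^2}\,\Big|\le C\sqrt{\frac{\log n}n}.$$
*Moreover, $\mathsf W_2(\hat x,\bar x(g))\le C\sqrt{\log n/n}$.*

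*(b) Suppose that $t\ge t_1>0$, and let the constants depend on $t_1$ as well. Then*
$$\Pr\{G\in E\}\le C\Pr\{g\in E\}+Cn^{-10}\ \text{ for every Borel set }E,\qquad \mathsf W_2(\hat x,\bar x(g))\le \frac C{\sqrt n}.$$

When the solution is unique, EXACT converges to it for any constant step size below the inverse Lipschitz constant of $F$ [13]. Part (a) therefore gives the eventual error of EXACT with its exact constant, whenever that error is much larger than $\sqrt{\log n/n}$. In part (b), the discrepancy over the whole image is at most of the order of the noise added to a single pixel in $\bar x(g)$.

## 3 Proofs

We prove Theorem 2 first, because Theorem 1 is obtained from it by a limit. The auxiliary lemmas are proved in the appendix.

### 3.1 Proof of Theorem 2

**Lemma 1.** *Let $M+M^\top\succ0$, let $\theta,\vartheta$ be unit vectors, and define $e_{jk}$ by (7). Then $e_{jk}\ge0$, $e_{00}>0$, and*
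$$\mathbb E\det\big(M+\mathcal S(P_\vartheta^\perp AP_\theta^\perp)\big)=\sum_k k!\,e_{kk}.$$

**The auxiliary Jacobian.** On $\mathcal C(g,\tilde g)$, problem (A) reads $T(w)+B(w)=0$, where
$$B(x,u)=\Big(\langle\tilde g,u\rangle\frac{x}{\|x\|}-\|u\|g,\ \ \langle g,x\rangle\frac u{\|u\|}-\|x\|\tilde g\Big).$$
Direct computation gives
$$B(w)=\mathcal S(A^\circ)w,\qquad \nabla B(w)=\mathcal S(A^\circ)+\Lambda(s,t). \tag{10}$$
The symmetric part of $\nabla B$ is $\Lambda(s,t)\succeq0$, and the cone is convex. Hence $T+B$ is strongly monotone on the cone. It is therefore a diffeomorphism onto an open set, with Jacobian determinant $Q(s,t)>0$. This proves uniqueness.

**The coupling.** Given $A$, suppose that the solution $\hat w$ has $\hat x\ne0$ and $\hat u\ne0$, with directions $\theta$ and $\vartheta$. Put
$$A^\circ=A-P_\vartheta^\perp AP_\theta^\perp,\qquad M=\nabla T(\hat w)+\mathcal S(A^\circ),$$
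and define $e_{jk}$ by (7). Then proceed as follows.

1. Draw an integer $\kappa$ with $\Pr\{\kappa=k\mid A\}$ proportional to $k!\,e_{kk}$.
2. Draw $\Gamma>0$ with density $\Gamma^\kappa e^{-\Gamma}/\kappa!$.
3. Let $\gamma,\eta>0$ be the unique solution of $\gamma\eta=\Gamma$ and $\eta-\gamma=\vartheta^\top A\theta$.
4. Define $(G,\tilde G)$ by (4).

Then $\langle G,\theta\rangle=\gamma$, $\langle\tilde G,\vartheta\rangle=\eta$ and $\tilde G\theta^\top-\vartheta G^\top=A^\circ$. So the two meanings of $A^\circ$ agree. Since $\mathcal S(A)\hat w=\mathcal S(A^\circ)\hat w$, identity (10) shows that $\hat w$ solves (A) at $(G,\tilde G)$.

Let $\mathcal O=\{(w,g,\tilde g):w\in\mathcal C(g,\tilde g)\}$. We claim that for every $k$ and every Borel function $f\ge0$ on $\mathcal O$,
$$\mathbb E\big[f(\hat w,G,\tilde G)\,\mathbb 1\{\kappa=k\}\big]=\sqrt{2\pi}\ \mathbb E\big[f(w^{\mathsf a},g,\tilde g)\,(\gamma+\eta)\,\pi_k\big]. \tag{11}$$
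Each integrand is taken to be zero where it is undefined. Summing (11) over $k$ proves the theorem.

**Proof of (11) for almost every shift.** Replace $T$ by $T-\xi$, with $\xi\in\mathbb R^N$. Call the two sides of (11) $\mathsf L(\xi)$ and $\mathsf R(\xi)$. Fix a Borel function $\varrho\ge0$ on $\mathbb R^N$.

For fixed $A$, the map $w\mapsto\xi=T(w)+\mathcal S(A)w$ is a diffeomorphism of $\mathbb R^N$ with positive Jacobian. Changing variables gives
$$\int\varrho\,\mathsf L\,d\xi=\int\mathbb E\Big[\varrho\big(T(w)+\mathcal S(A^\circ)w\big)\det\big(M+\mathcal S(A-A^\circ)\big)\frac{e_{kk}}{\sum_l l!\,e_{ll}}\int_0^\infty f(w,G,\tilde G)\,\Gamma^ke^{-\Gamma}d\Gamma\Big]dw.$$
Inside the expectation, $w$ is deterministic. So $A-A^\circ$ is independent of $A^\circ$, and every factor except the determinant depends on $A$ only through $A^\circ$. By Lemma 1, averaging over $A-A^\circ$ cancels the determinant against $\sum_l l!\,e_{ll}$.

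The matrix $A^\circ$ is determined by
$$g_\perp=-P_\theta^\perp A^\top\vartheta,\qquad \tilde g_\perp=P_\vartheta^\perp A\theta,\qquad c_0=\vartheta^\top A\theta.$$
These are independent and standard Gaussian on $\theta^\perp$, $\vartheta^\perp$ and $\mathbb R$. In terms of them, $G=g_\perp+\gamma\theta$ and $\tilde G=\tilde g_\perp+\eta\vartheta$.

The map $(\gamma,\eta)\mapsto(c_0,\Gamma)=(\eta-\gamma,\gamma\eta)$ is a bijection from $(0,\infty)^2$ onto $\mathbb R\times(0,\infty)$, with absolute Jacobian $\gamma+\eta$. Writing $\phi$ for the standard normal density, we get
$$\phi(c_0)\,e^{-\Gamma}\,dc_0\,d\Gamma=\sqrt{2\pi}\,(\gamma+\eta)\,\phi(\gamma)\phi(\eta)\,d\gamma\,d\eta.$$
Also $\Gamma=st$, so $e_{kk}\Gamma^k=\pi_kQ(s,t)$. Therefore
$$\int\varrho\,\mathsf L\,d\xi=\sqrt{2\pi}\ \mathbb E\int_{\mathcal C(g,\tilde g)}\varrho\big(T(w)+B(w)\big)\,f(w,g,\tilde g)\,(\gamma+\eta)\,\pi_k\,Q(s,t)\,dw.$$
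The change of variables $\xi=T(w)+B(w)$ turns the right side into $\int\varrho\,\mathsf R\,d\xi$. Hence $\mathsf L=\mathsf R$ almost everywhere.

**Removing the shift.** Let $f$ be continuous with compact support in $\mathcal O$.

- On the left, $\hat w$ is continuous in $\xi$, and $f$ vanishes near $\{x=0\}\cup\{u=0\}$.
- On the right, for fixed $(g,\tilde g)$, the integrand is a compactly supported continuous function on the cone, transported by the diffeomorphism $T+B$ and extended by zero.

By bounded convergence, $\mathsf L$ and $\mathsf R$ are continuous, so they agree at $\xi=0$. Such functions $f$ determine finite measures on $\mathcal O$, which proves (11). ∎

### 3.2 Proof of Theorem 1

We need two lemmas. Let $\Pi$ denote the projection onto the $u$ block.

**Lemma 2.** *In the setting of Lemma 1, suppose that $(M+M^\top)/2\succeq\nu\Pi$. Then for all $s,t>0$,*
$$\sum_{k\ge st/2}\pi_k\le C\sqrt{\frac{1+t/\nu}{st}}.$$

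Let $Y_\epsilon=\epsilon^{-2}\big(I-(I+\epsilon^2T)^{-1}\big)$ be the Yosida approximation of $T$. It is monotone and Lipschitz. Let $T_\epsilon$ be the sum of three terms: $\epsilon I$, a mollification of $Y_\epsilon$ within uniform distance $\epsilon^2/2$ of it, and a constant vector of norm at most $\epsilon^2/2$.

**Lemma 3.** *The map $T_\epsilon$ is smooth and strongly monotone. If $T$ satisfies (5), then so does $T_\epsilon$, with constant $\nu/(1+\epsilon^2\nu)$. For every matrix $A$, the solutions $w_\epsilon$ of (P) for $T_\epsilon$ converge as $\epsilon\to0$ if and only if (P) is solvable for $T$. In that case the limit is $\hat w$.*

**The regularized problems.** Let $\epsilon\to0$ along a sequence. Choose the constant vector in $T_\epsilon$ uniformly at random from its ball, independently of everything else. Since $w_\epsilon$ is a diffeomorphic image of this vector, $x_\epsilon\ne0$ and $u_\epsilon\ne0$ almost surely.

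For each $(x,u)$, exactly one $x'$ makes the third block of $T_\epsilon$ vanish, and it depends smoothly on $(x,u)$. Substituting it gives a smooth, strongly monotone map on $\mathbb R^N$ that inherits (5). We apply the coupling of Section 3.1 to this map, conditionally on $\Xi$ and the random shift.

This produces $\theta_\epsilon,\vartheta_\epsilon,G_\epsilon,\tilde G_\epsilon$ satisfying (4). By (11), the density of $(G_\epsilon,\tilde G_\epsilon)$ is
$$\sqrt{2\pi}\,(\gamma+\eta)\sum_k\pi_k\le\sqrt{2\pi}\,(\|g\|+\|\tilde g\|).$$
Since $\Gamma$ stochastically dominates a standard exponential variable,
$$\Pr\{\gamma_\epsilon\eta_\epsilon<a\}\le a\qquad\text{for all }a>0. \tag{12}$$

Now assume (5), and take $\epsilon^2\nu\le1$. Split the event that $(G_\epsilon,\tilde G_\epsilon)\in E$ and (6) holds at $w_\epsilon$ into two parts.

- By (11) and Lemma 2, the part where $\kappa\ge\Gamma/2$ has probability at most $CK\Pr\{(g,\tilde g)\in E\}$.
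- On the other part, $\Gamma>\max(2\kappa,m)$. Since $\mathbb E[e^{\Gamma/2}\mid\kappa=k]=2^{k+1}$, its probability is at most $\sup_k2^{k+1}e^{-\max(2k,m)/2}\le2e^{-m/7}$.

So (c) holds for the regularized problems.

**Passing to the limit.** Let $\mathcal A$ be the event that (P) is solvable, which is measurable by Lemma 3. Set $\hat w=0$ outside $\mathcal A$. Then $w_\epsilon\mathbb 1_{\mathcal A}\to\hat w$ almost surely, and the tuples
$$(\Xi,A,\hat w,\ w_\epsilon\mathbb 1_{\mathcal A},\ \theta_\epsilon,\vartheta_\epsilon,G_\epsilon,\tilde G_\epsilon)$$
are tight. Take a weak limit along a subsequence. The law of $(\Xi,A,\hat w)$ does not depend on $\epsilon$, so the limit is a coupling with the original problem. Its third and fourth components coincide.

The relations (4), with $\gamma=\langle G,\theta\rangle\ge0$ and $\eta=\langle\tilde G,\vartheta\rangle\ge0$, define a closed set and so persist in the limit. By (12), $\gamma\eta>0$ almost surely. Since $\hat x-\|\hat x\|\theta_\epsilon\to0$ almost surely, we have $\hat x=\|\hat x\|\theta$, and likewise $\hat u=\|\hat u\|\vartheta$. Substituting (4) into (P) gives (A). This proves (a).

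Domination by a fixed finite measure is preserved under weak limits. Applied to the law of $(\Xi,G_\epsilon,\tilde G_\epsilon)$, this proves (b).

Condition (6), together with $u\ne0$, defines an open set. The portmanteau theorem therefore gives (c) for open $E$. Outer regularity extends it to Borel $E$. ∎

**Proof of Corollary 1.** Let $\chi=\|(g,\tilde g)\|$. The density in Theorem 1(b) is at most $2\sqrt\pi\chi$, and $\Pr\{\chi>3\sqrt N\}\le e^{-2N}$. By the Cauchy–Schwarz inequality, $\mathbb E[\chi;\chi>3\sqrt N]\le\sqrt Ne^{-N}$. Hence, for every measurable $E'$,
$$\Pr\{(G,\tilde G)\in E'\}\le11\sqrt N\big(\Pr\{(g,\tilde g)\in E'\}+e^{-N}\big). \tag{13}$$
The set on which (A) has a solution in $E$ is analytic, hence Lebesgue measurable. Taking it as $E'$ gives the first claim.

The same truncation gives $\mathbb E\|(G,\tilde G)\|\le C\sqrt N$, so Jensen's inequality yields the entropy bound. The last claim is Talagrand's inequality $\mathsf W_2^2\le2\,\mathsf{KL}$ for the standard Gaussian law [21]. ∎

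### 3.3 Proofs of Corollary 2 and Theorem 3

**Reduction to (P).** Let $z=Ae$ and $\Xi=(z,y)$. The restriction of $A$ to $e^\perp$ is standard Gaussian and independent of $\Xi$. The maps $\psi_i(v)=y_i-\bar Ih(v)$ are nondecreasing and $L$-Lipschitz, with $L=\bar I\sum_jp_j\mu_j$. Define
$$T(x,u)=\big(n\mathcal R(x)+\langle z,u\rangle e,\ \ \psi^{-1}(u)-\langle e,x\rangle z\big).$$
Regard $P_e^\perp x$, $u$ and $\langle e,x\rangle$ as the three blocks. This operator is maximal monotone and satisfies (5) with $\nu=1/L$.

Problem (P) is now (2), with $u=\psi(Ax)$. By (5), all solutions have the same $u$, so the least-norm solutions of the two problems agree.

Write $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for the averaged inner product and norm on $\mathbb R^n$. Put
$$a=\langle e,\hat x\rangle,\quad r=\|P_e^\perp\hat x\|,\quad v=A\hat x,\quad u=\psi(v),\quad \hat\sigma=\|u\|_n,\quad b=\langle\tilde G,u\rangle_n,\quad G_n=G/\sqrt n.$$
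If $u\ne0$, then Theorem 1(a) gives $b>0$ and
$$-\langle z,u\rangle_n\,e-b\theta+\hat\sigma G_n\in\mathcal R(\hat x),\qquad v+\hat tu=az+r\tilde G,\qquad \hat t:=\frac{\gamma r}{\|u\|}=\frac{\langle G_n,\hat x\rangle}{\hat\sigma}\ge0. \tag{14}$$
If also $r>0$, set $\hat s=b/r$ and add $\hat s\hat x$ to both sides of the first relation. The term in $\theta$ cancels, which proves Corollary 2.

For the rest of this section, Assumption 1 holds and constants are as in Theorem 3. The VI is solvable because $\mathcal R$ has bounded domain.

**Lemma 4.** *The system (9) has a solution. Every solution satisfies $c\le\sigma,s,\|(\alpha,\beta)\|\le C$, $|\zeta|\le C$ and $t\le C\beta$.*

**A good event.** Fix a solution of (9). Gaussian integration by parts gives $\mathbb E[\tilde ZU]=s\beta$. Given $(z,y,g,\tilde g)$, let $\bar x=\bar x(g)$, and let $(\bar v_i,\bar u_i)$ solve (8) at $(z_i,\tilde g_i,y_i)$. Put
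$$\bar a=\langle e,\bar x\rangle,\qquad \bar r=\|P_e^\perp\bar x\|,\qquad \bar\sigma=\|\bar u\|_n,\qquad \mathcal I=\{i:1<\bar v_i<2\}.$$
Let $\mathcal E(\epsilon)$ be the set of $(z,y,g,\tilde g)$ on which the following conditions hold.

- **(i)** Each of these six numbers has absolute value at most $\epsilon$:
$$\bar a-\alpha,\quad \bar r-\beta,\quad \langle g,\bar x\rangle/\sqrt n-t\sigma,\quad \bar\sigma-\sigma,\quad \langle z,\bar u\rangle_n-\zeta,\quad \langle\tilde g,\bar u\rangle_n-s\beta.$$
- **(ii)** $\|g\|/\sqrt n+\|\tilde g\|_n+\|z\|_n\le C$ and $\|(y-\bar I)_+\|_n\ge c$.
- **(iii)** $n^{-1}\sum_{i\in\mathcal I}|\Delta_1z_i+\Delta_2\tilde g_i-\Delta_3\bar u_i|\ge c\|\Delta\|$ for all $\Delta\in\mathbb R^3$.
- **(iv)** At least $cn$ indices lie in $\mathcal I$, and at least $cn$ indices have $\bar v_i<-1$ and $y_i=0$.

**Lemma 5.** *The constants in (ii)–(iv) can be chosen so that the following holds. If $(g,\tilde g)$ is standard Gaussian and independent of $(z,y)$, and $1\le\lambda\le\log n$, then $\mathcal E(\lambda/\sqrt n)$ fails with probability at most $Ce^{-c\lambda^2}$.*

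**Deterministic stability.** Suppose that $(z,y,G,\tilde G)\in\mathcal E(\epsilon)$ with $\epsilon\le1$. Let $\Delta=(a-\alpha,\ r-\beta,\ \hat t-t)$. We claim that
$$\|\Delta\|+\|v-\bar v\|_n+\|\hat x-\bar x(G)\|\le C\epsilon. \tag{15}$$

Since $u_i\ge y_i-\bar I$, condition (ii) gives $\hat\sigma\ge c$. Hence $\hat t\le C$ and $\|\Delta\|\le C$. By (8) and (14),
$$(v-\bar v)+\hat t(u-\bar u)=\ell:=\Delta_1z+\Delta_2\tilde G-\Delta_3\bar u.$$
Each $\psi_i$ is nondecreasing and Lipschitz, so
$$c|\ell_i|\le|v_i-\bar v_i|\le|\ell_i|,\qquad \|u-\bar u\|_n+\|v-\bar v\|_n\le C\|\Delta\|. \tag{16}$$

We first bound $\langle v-\bar v,u-\bar u\rangle_n$ from below. Let $\varphi(x)=x^2/(1+x)$, which is convex and increasing on $[0,\infty)$. Since $\psi_i'\ge c$ on $(0,3)$, we have $(v_i-\bar v_i)(u_i-\bar u_i)\ge c\varphi(|\ell_i|)$ for $i\in\mathcal I$. The remaining products are nonnegative. Jensen's inequality, condition (iii) and $\|\Delta\|\le C$ give
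$$\langle v-\bar v,u-\bar u\rangle_n\ge c\|\Delta\|^2. \tag{17}$$

For the upper bound we use an elementary inequality. For unit vectors $\theta,\theta'$ and nonnegative scalars $b,b',r,r'$,
$$\langle b\theta-b'\theta',\ r\theta-r'\theta'\rangle\ge(b-b')(r-r'). \tag{18}$$
By the definition of $\bar x$,
$$-\big(\zeta+s(\bar a-\alpha)\big)e-sP_e^\perp\bar x+\sigma G_n\in\mathcal R(\bar x).$$
Combining this with (14), monotonicity of $\mathcal R$, and (18) yields
$$\big(\langle z,u\rangle_n-\zeta-s(\bar a-\alpha)\big)(a-\bar a)+(b-s\bar r)(r-\bar r)-(\hat\sigma-\sigma)\langle G_n,\hat x-\bar x\rangle\le0.$$
By (i), each of the six factors is within $C\epsilon$ of the corresponding factor in
$$\mathsf D:=\langle z,u-\bar u\rangle_n\Delta_1+\langle\tilde G,u-\bar u\rangle_n\Delta_2-(\hat\sigma-\bar\sigma)(\hat t\hat\sigma-t\bar\sigma).$$
By (16), each factor in $\mathsf D$ is at most $C\|\Delta\|$ in absolute value. Therefore $\mathsf D\le C\epsilon(\|\Delta\|+\epsilon)$.

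On the other hand, $v-\bar v=\Delta_1z+\Delta_2\tilde G-(\hat tu-t\bar u)$. So (18) gives $\langle v-\bar v,u-\bar u\rangle_n\le\mathsf D$. Together with (17), this proves $\|\Delta\|\le C\epsilon$.

Finally, (14) can be written as
$$\hat x=(sI+\mathcal R)^{-1}\big((sa-\langle z,u\rangle_n)e+(sr-b)\theta+\hat\sigma G_n\big).$$
By (i) and (16), the argument is within $C\epsilon$ of $(s\alpha-\zeta)e+\sigma G_n$. The map $(sI+\mathcal R)^{-1}$ is $1/s$-Lipschitz, which completes the proof of (15).

**Uniqueness.** All solutions of (2) have the same $u$. They therefore share the set $\mathcal J=\{i:\langle a_i,x\rangle\le0\}$ and the values $\langle a_i,x\rangle$ for $i\notin\mathcal J$.

Fix a candidate set $\mathcal J$, and condition on $(z,y)$ and on the rows outside $\mathcal J$. A solution with this set satisfies $q\in\mathcal M(x)$, where
$$q=-\sum_{i\in\mathcal J}(y_i-\bar I)P_e^\perp a_i,\qquad \mathcal M(x)=n\mathcal R(x)+\sum_{i\notin\mathcal J}\psi_i(\langle a_i,x\rangle)a_i+\sum_{i\in\mathcal J}(y_i-\bar I)z_i\,e.$$
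The map $q\mapsto P_e^\perp\mathcal M^{-1}(q)$ is monotone on $e^\perp$, so it has at most one value almost everywhere. If $y_i=0$ for some $i\in\mathcal J$, then $q$ is a nondegenerate Gaussian vector on $e^\perp$. In that case $P_e^\perp x$ is almost surely determined. Any index outside $\mathcal J$ then determines $\langle e,x\rangle$.

There are finitely many sets $\mathcal J$. By (iv) and (15), both kinds of index exist on $\mathcal E(\epsilon)$ once $\epsilon\le c$. So the solution is almost surely unique on this event.

**Proof of part (a).** By enlarging $C$, we may assume that $n$ is large. Apply (13) conditionally on $\Xi$, and use Lemma 5 with $\lambda=C\sqrt{\log n}$. Then $(z,y,G,\tilde G)\in\mathcal E(\lambda/\sqrt n)$ with probability at least $1-Cn^{-10}$. Since $\|\hat x-x_\star\|^2=(a-\rho)^2+r^2$, estimate (15) and the uniqueness argument give the first assertion.

Both $\hat x$ and $\bar x$ have norm at most $R$, so $\mathbb E\|\hat x-\bar x(G)\|^2\le C\log n/n$. The map $\bar x$ is $C/\sqrt n$-Lipschitz. Corollary 1 therefore gives $\mathsf W_2(\bar x(G),\bar x(g))\le C\sqrt{\log n/n}$, and the triangle inequality finishes the proof.

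**Proof of part (b).** If $t\ge t_1$, then $\beta\ge c$ by Lemma 4. On the event used in part (a), the numbers $\hat t,r,b,\hat\sigma$ all lie in $[c,C]$. Hence $\gamma=\sqrt n\,\hat t\hat\sigma/r$ and $\eta=\sqrt n\,b/\hat\sigma$ both lie in $[c\sqrt n,C\sqrt n]$. So (6) holds with $K=C$ and $m=cn$. By Theorem 1(c), for every Borel set $E$,
$$\Pr\{(\Xi,G,\tilde G)\in E\}\le C_1\Pr\{(\Xi,g,\tilde g)\in E\}+Cn^{-10}. \tag{19}$$
This gives the first assertion. Combining (19) with Lemma 5 and (15), and integrating over $\lambda$, gives $\mathbb E\|\hat x-\bar x(G)\|^2\le C/n$.

Let $f$ be the density of $(G,\tilde G)$ relative to the Gaussian law. Applying (19) to the set $\{f>2C_1\}$ gives $\Pr\{f(G,\tilde G)>2C_1\}\le Cn^{-10}$. We also have $(\log f)_+^2\le f$ and $\mathbb Ef(G,\tilde G)\le C\sqrt n$. By the Cauchy–Schwarz inequality, $\mathbb E\log f(G,\tilde G)\le C$. Talagrand's inequality now gives $\mathsf W_2(\bar x(G),\bar x(g))\le C/\sqrt n$. ∎

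## 4 Discussion

Gordon's auxiliary problem is normally used to bound an optimal value. For monotone problems it carries much more information: after a change of measure with controlled density, its solution is the solution of the original problem. This removes the need for an objective function and for a growth condition. In Gaussian CT, it identifies the error and the distribution of the estimate computed by EXACT.

The argument has several limits. It relies on a Gaussian matrix and says nothing about the Radon transform. It describes the solution of the VI, not the iterates of an algorithm. We have also not compared (9) with the Bayes-optimal error, which is a further question raised in [15].

The main open extension is to problems in which the same matrix acts on several unknown vectors, as in multiclass regression. The determinant is then no longer a sum of products of two minors, so Lemma 1 does not apply. Multi-material CT has this form, and it also lacks monotonicity. With general measurement vectors it is NP-hard [9].

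## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Information and Inference*, 2014.

[2] K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. Preprint, 2025.

[3] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

[4] P. C. Bellec. Observable adjustments in single-index models for regularized M-estimators. Preprint, 2022.

[5] P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Annals of Statistics*, 2023.

[6] R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Information and Inference*, 2020.

[7] M. Celentano, C. Cheng, A. Pananjady and K. A. Verchand. State evolution beyond first-order methods I: Rigorous predictions and finite-sample guarantees. Preprint, 2025.

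[8] M. Celentano, A. Montanari and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. *Annals of Statistics*, 2023.

[9] X. Chen and A. Pananjady. Signal recovery in the polychromatic computed tomography model: Injectivity and complexity. arXiv:2609.23040, 2026.

[10] N. El Karoui. On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. *Probability Theory and Related Fields*, 2018.

[11] C. D. Godsil and I. Gutman. On the matching polynomial of a graph. In *Algebraic Methods in Graph Theory*, North-Holland, 1981.

[12] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.

[13] G. M. Korpelevich. The extragradient method for finding saddle points and other problems. *Ekonomika i Matematicheskie Metody*, 1976.

[14] J. L. Lebowitz, B. Pittel, D. Ruelle and E. R. Speer. Central limit theorems, Lee–Yang zeros, and graph-counting polynomials. *Journal of Combinatorial Theory, Series A*, 2016.

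[15] M. Lou, K. A. Verchand, S. Fridovich-Keil and A. Pananjady. Accurate, provable and fast polychromatic tomographic reconstruction: A variational inequality approach. *SIAM Journal on Imaging Sciences*, 19(1):446–479, 2026. arXiv:2503.19925.

[16] L. Miolane and A. Montanari. The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. *Annals of Statistics*, 2021.

[17] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, 1998.

[18] B. A. Rogozin. An estimate for concentration functions. *Theory of Probability and Its Applications*, 1961.

[19] M. Stojnic. A framework to characterize performance of LASSO algorithms. Preprint, 2013.

[20] P. Sur and E. J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 2019.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. *Geometric and Functional Analysis*, 1996.

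[22] J. E. Taylor. A Gaussian kinematic formula. *Annals of Probability*, 2006.

[23] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *Conference on Learning Theory*, 2015.

## Appendix A. Proofs of auxiliary lemmas

### A.1 Proof of Lemma 1

Use orthonormal bases of $\mathbb R^d$ and $\mathbb R^n$ that begin with $\theta$ and $\vartheta$. Call the other basis vectors *free*. Then $e_{jk}$ is the sum of the principal minors of $M$ obtained by deleting $j$ free indices from the first block and $k$ from the second. Every principal submatrix of $M$ has positive definite symmetric part, and hence positive determinant. So $e_{jk}\ge0$ and $e_{00}>0$.

The matrix $A'=P_\vartheta^\perp AP_\theta^\perp$ has independent standard normal entries at free indices and zeros elsewhere. Expand $\det(M+\mathcal S(A'))$ as a signed sum of minors of $\mathcal S(A')$ times complementary minors of $M$.

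Consider the minor of $\mathcal S(A')$ with rows $I_1\cup I_2$ and columns $J_1\cup J_2$, split by block. It is either zero or equal to $\pm\det A'_{J_2,I_1}\det A'_{I_2,J_1}$. Distinct minors of $A'$ share no monomial, so they are orthogonal in $L^2$. The expectation therefore vanishes unless $I_1=J_1$ and $I_2=J_2$ are free sets of a common size $k$. In that case the minor is principal and equals $(\det A'_{I_2,I_1})^2$, which has mean $k!$. Summing these terms proves the formula. ∎

### A.2 Proof of Lemma 2

Let $(\mathsf J,\mathsf K)$ take the value $(j,k)$ with probability $e_{jk}s^jt^k/Q(s,t)$. We must bound $\Pr\{\mathsf J=\mathsf K\ge st/2\}$.

**Factorization.** If $s'$ and $t'$ have positive real parts, then $M+\Lambda(s',t')$ has positive definite Hermitian part, so $Q(s',t')\ne0$. Hence the polynomials $\lambda^nQ(s\lambda,t/\lambda)$ and $Q(s,t\lambda)$ have no zeros in the open right half-plane. They therefore factor into linear and quadratic polynomials with nonnegative coefficients.

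It follows that each of $\mathsf J-\mathsf K+n$ and $\mathsf K$ is distributed as a sum of independent variables with values in $\{0,1,2\}$. In particular, $\operatorname{Var}\mathsf K\le2\,\mathbb E\mathsf K$.

The Kolmogorov–Rogozin inequality [18] states that independent integer variables $X_i$ satisfy
$$\sup_a\Pr\Big\{\sum_iX_i=a\Big\}\le C\Big(\sum_i\big(1-\sup_a\Pr\{X_i=a\}\big)\Big)^{-1/2}.$$
For values in $\{0,1,2\}$, the $i$-th term of the sum is at least $\operatorname{Var}(X_i)/4$. Therefore
$$\Pr\{\mathsf J=\mathsf K\}\le C\operatorname{Var}(\mathsf J-\mathsf K)^{-1/2}. \tag{20}$$

**The variance.** Write $\Lambda=\Lambda(s,t)$, $D=(M+\Lambda)^{-1}$, $H=\Lambda^{1/2}D\Lambda^{1/2}$ and $S=I-2\Pi$. Differentiating $\log Q$ gives
$$\mathbb E\mathsf K=\operatorname{tr}(\Pi H),\qquad \operatorname{Var}(\mathsf J-\mathsf K)=\operatorname{tr}H-\operatorname{tr}(HSHS)\ \ge\ V_0:=\operatorname{tr}H-\|H\|_{\mathsf F}^2.$$
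Using the subscript $\mathsf s$ for symmetric parts, we have
$$H_{\mathsf s}-H^\top H=\Lambda^{1/2}D^\top M_{\mathsf s}D\Lambda^{1/2},\qquad H_{\mathsf s}-HH^\top=\Lambda^{1/2}DM_{\mathsf s}D^\top\Lambda^{1/2}.$$
Both matrices are positive semidefinite and have trace $V_0$. The first identity gives
$$V_0\ge\nu\|\Pi D\Lambda^{1/2}\|_{\mathsf F}^2\ge(\nu/t)\|\Pi H\|_{\mathsf F}^2.$$
The second gives $\operatorname{tr}(\Pi H)-\|\Pi H\|_{\mathsf F}^2\le V_0$. Hence $\mathbb E\mathsf K\le(1+t/\nu)V_0$.

If $\mathbb E\mathsf K\ge st/4$, the lemma follows from (20). Otherwise, Chebyshev's inequality gives $\Pr\{\mathsf K\ge st/2\}\le\min\{1,8/(st)\}\le\sqrt{8/(st)}$. ∎

### A.3 Proof of Lemma 3

Mollification preserves monotonicity and (5), so for the first two claims it suffices to check (5) for $Y_\epsilon$. We have $Y_\epsilon(w)\in T(w-\epsilon^2Y_\epsilon(w))$. Let $\delta w$ and $\delta\omega$ be increments along the graph of $Y_\epsilon$. Then
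$$\langle\delta\omega,\delta w\rangle\ge\nu\|\Pi\delta w-\epsilon^2\Pi\delta\omega\|^2+\epsilon^2\|\Pi\delta\omega\|^2\ge\frac{\nu}{1+\epsilon^2\nu}\|\Pi\delta w\|^2.$$

Write $\mathcal S$ for the skew-symmetric map in (P), and put $\omega_\epsilon=Y_\epsilon(w_\epsilon)$. Then
$$\|\omega_\epsilon+\epsilon w_\epsilon+\mathcal Sw_\epsilon\|\le\epsilon^2.$$
Since $T$ has a closed graph, every limit point of $w_\epsilon$ solves (P).

Conversely, let $w_0$ solve (P), and put $\omega_0=-\mathcal Sw_0$. Monotonicity gives
$$0\le\langle\omega_\epsilon-\omega_0,\ w_\epsilon-\epsilon^2\omega_\epsilon-w_0\rangle\le-\epsilon\langle w_\epsilon,w_\epsilon-w_0\rangle+\epsilon^2\|w_\epsilon-w_0\|+\epsilon^2\|\omega_0\|^2/4.$$
So $w_\epsilon$ is bounded, and each of its limit points has norm at most $\|w_0\|$. The least-norm solution is unique, and hence $w_\epsilon\to\hat w$. ∎

### A.4 Proof of Lemma 4

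**Bounds.** Since $Y-\bar I\le U\le Y$, we have $\sigma,|\zeta|\le C$ and
$$\sigma\ge\sigma_0:=\big(\mathbb E(Y-\bar I)_+^2\big)^{1/2}>0.$$
By the Cauchy–Schwarz inequality, a solution of (9) satisfies $t\le\beta\sqrt\delta/\sigma_0$. It therefore lies in the box
$$\mathcal K=[-R,R]\times[0,R]\times[0,R\sqrt\delta/\sigma_0].$$

Take parameters in $\mathcal K$ with $(\alpha,\beta)\ne0$. The event
$$\{Y=0,\ |Z|\le1,\ |\tilde Z|\le1,\ \alpha Z+\beta\tilde Z>0\}$$
has probability at least $c$, and on it $0<V\le C$. Hence $c\le s\le L$.

Next apply monotonicity of $\mathcal R$ at $\bar x(g)$ and $x_\star$, using $0\in\mathcal R(x_\star)$. Taking expectations and using the first and third equations in (9), we obtain
$$\zeta(\rho-\alpha)+t\sigma^2\ge s\big(\mathbb E\|\bar x\|^2-\alpha^2\big)\ge0.$$
The left side is a continuous function of $(\alpha,\beta,t)$. At the origin it equals $\rho\bar I\,\mathbb E[Zh(\rho Z)]<0$. Since $t\le C\beta$, it follows that $\|(\alpha,\beta)\|\ge c$.

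**Existence.** The right sides of (9) define an update $(\alpha',\beta',t')$, which is continuous where $(\alpha,\beta)\ne0$. Monotonicity of the resolvent gives $t'\ge0$, and as above $t'\le\beta'\sqrt\delta/\sigma_0$.

For small $\epsilon>0$, Brouwer's theorem gives a fixed point of
$$(\alpha,\beta,t)\mapsto(\alpha',\max(\beta',\epsilon),t')$$
on $\mathcal K\cap\{\beta\ge\epsilon\}$. The proof that $\|(\alpha,\beta)\|\ge c$ used only the equations for $\alpha$ and $t$ and the bound $t\le C\beta$. It therefore applies to these fixed points. Any limit point as $\epsilon\to0$ solves (9). ∎

### A.5 Proof of Lemma 5

**Condition (i).** The functions $\bar a$, $\bar r$ and $\|g/\sqrt n\pm\bar x\|$ are $C/\sqrt n$-Lipschitz in $g$ and have bounded second moments. Gaussian concentration and polarization give the required bounds for the first three numbers.

The other three are controlled by averages of independent terms, each bounded by $C(1+y_i^2+z_i^2+\tilde g_i^2)$. For $\bar\sigma$ we also use $\sigma\ge c$. Each term exceeds $n^{1/3}$ with probability at most $Ce^{-cn^{1/6}}$. Truncating at that level and applying Bernstein's inequality gives failure probability $Ce^{-c\lambda^2}$ for $\lambda\le\log n$.

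**Conditions (ii) and (iv).** The same estimates apply, because
$$\mathbb E(Y-\bar I)_+^2\ge c,\qquad \Pr\{1<V<2,\ Y=0\}\ge c,\qquad \Pr\{V<-1,\ Y=0\}\ge c.$$
The last two bounds follow from (8), Lemma 4 and $\Pr\{Y=0\mid Z\}\ge e^{-\bar I}$.

**Condition (iii).** We first show that for every unit vector $\Delta$,
$$\mathbb E\big[|\Delta_1Z+\Delta_2\tilde Z-\Delta_3U|\,\mathbb 1\{1<V<2\}\big]>0. \tag{21}$$
Suppose not, and take $Y=0$. Then $\Delta_3U=\Delta_1Z+\Delta_2\tilde Z$ on the nonempty open strip $\{(Z,\tilde Z):1<V<2\}$.

If $\Delta_3\ne0$, then $U$ is affine on this strip, and by (8) so is $V$. Since $U=-\bar Ih(V)$ and $V$ is nonconstant, this contradicts the strict convexity of $h$ on $(1,2)$. So $\Delta_3=0$, and then $\Delta=0$, which is again a contradiction.

By Fatou's lemma, the expectation in (21) is lower semicontinuous in $(\Delta,\alpha,\beta,t)$. It is therefore at least $c$ on the compact set of unit vectors and parameters allowed by Lemma 4.

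Bernstein's inequality gives the empirical version of this bound on a fixed finite net of the unit sphere, with failure probability $Ce^{-cn}$. On the event that (i) and (ii) hold, the empirical average is $C$-Lipschitz in $\Delta$. A sufficiently fine net therefore yields (iii). ∎
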